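# A GALERKIN CONE ON WHICH AN EXISTENCE THEOREM FOR THE IMPLICIT COMPLEMENTARITY PROBLEM IS UNDECIDABLE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Isac and Goeleven proved two existence theorems for the implicit complementarity problem with strongly continuous mappings on a Galerkin cone in a reflexive Banach space. For each theorem we determine the pointed Galerkin cones, in arbitrary real Banach spaces, on which it remains true. We then construct an explicit cone on which one of the theorems can be neither proved nor refuted in ZFC, provided ZFC is consistent.

**KEY WORDS AND PHRASES.** Implicit Complementarity Problem, Galerkin Cone, Strong Continuity, Independence.

**2020 AMS SUBJECT CLASSIFICATION CODES.** 49J40, 90C33, 46B20, 03E15, 03E35.

## 1. INTRODUCTION.

The implicit complementarity problem comes from the work of Bensoussan and Lions on impulse control [2]. Isac and Goeleven [7] solved it on locally compact cones under conditions of Karamardian's type [10]. In their Theorems 4 and 6 they passed to Galerkin cones, assuming that the mappings are strongly continuous and the space is reflexive. We ask how far reflexivity can be removed.

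We show that [7, Theorem 6] holds on a pointed Galerkin cone exactly when the bounded subsets of the cone are relatively weakly compact. The range of [7, Theorem 4] is larger. It also holds when the cone carries no weakly sequentially continuous bump function, and in no other case. For example, it holds on the positive cones of $c_0$ and $C[0,1]$, and fails on those of $\ell_1$ and $L_1[0,1]$.

Our main result is an explicit cone, the closure of an increasing union of polyhedral cones, on which [7, Theorem 4] holds if and only if no sequence of integers eventually dominates all constructible ones. On this cone the theorem is true under Gödel's axiom $V=L$, and false under Martin's axiom with the negation of the continuum hypothesis. This gives a lower bound on the logical complexity of every possible criterion for its validity.

A converse to a different existence theorem, concerning linear operators in Hilbert space, is due to Ernst and Théra [4]. Reflexivity is related to bases of cones in [3], and weakly sequentially continuous functions that are not weakly continuous are studied in [6]. The closest work to our construction is that of Kurka [12], who proved that the class of separable Schur spaces is $\mathbf\Pi^1_2$-complete. For an explicitly coded space, a property of that level has the same truth value in the universe as in $L$. Ours need not. We know of no earlier independence result for a complementarity problem.

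We borrow from Becker [1] and Kurka [12] the idea of coding a coanalytic set by convergent subsequences. The connection between bounded coanalytic sets and $L$ goes back to Kechris [11].

## 2. STATEMENT OF THE PROBLEM AND PRELIMINARIES.

Let $E$ be a real Banach space with dual $E^*$, and let $K\subset E$ be a pointed convex cone with dual cone $K^*$. We always suppose that $K$ is a **Galerkin cone**: it is the closure of the union of a given increasing sequence $(K_n)$ of locally compact convex cones. Thus $K$ is closed and separable. Only large $n$ will matter, so we assume $K_1\ne\{0\}$. We put $B_r=\{x\in K\mid\|x\|\le r\}$, and call $K$ **reflexive** if $B_1$ is weakly compact.

A mapping on $K$ is **strongly continuous** if $x_k\to x$ weakly implies that the images of $x_k$ converge in norm to the image of $x$. A **bump** on $K$ is a strongly continuous real function which is not identically zero and vanishes outside a bounded set.

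For $S:K\to E$ and $T:K\to E^*$ we consider

$$ICP(T,S,K):\ \begin{cases}\text{find }x\in K\text{ such that}\\ S(x)\in K,\ T(x)\in K^*\text{ and }\langle S(x),T(x)\rangle=0.\end{cases}$$

We say that $K$ has **property (A)** if this problem has a solution in $B_r$ whenever $r>0$ and $S,T$ are strongly continuous and satisfy, for some $n_0$:

- 1°) $S(K_n\cap B_r)\subseteq K_n$ for $n\ge n_0$;
- 2°) there are $m$ and $u_0\in K_m$, with $S(u_0)\in K_m$ and $\|S(u_0)\|<r$, such that $\langle x-S(u_0),T(x)\rangle\ge0$ whenever $n\ge\max(n_0,m)$, $x\in K_n$ and $r\le\|x\|\le\max(r,r_n)$, where $r_n$ is a bound for $\|S\|$ on $K_n\cap B_r$;
- 3°) $\langle S(x),T(x)\rangle\le\langle x,T(x)\rangle$ on $B_r$.

We define **property (B)** in the same way, with $S:K\to K$ and the following assumptions:

- 1°) $S(K_n)\subseteq K_n$ for $n\ge n_0$;
- 2°) $\langle S(x),T(x)\rangle\le\langle x,T(x)\rangle$ on $K$;
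- 3°) for $n\ge n_0$ and $x\in K_n$ with $\|x\|\ge r$, some $v_x\in K_n$ satisfies $\|v_x\|<r$ and $\langle S(x)-v_x,T(x)\rangle>0$.

Theorems 4 and 6 of [7] assert (A) and (B), respectively, when $E$ is reflexive.

We shall use James' theorem [8]: a closed bounded convex set on which every continuous linear functional attains its supremum is weakly compact. We also use Schur's theorem that weakly convergent sequences in $\ell_1$ converge in norm. The first proposition is in the spirit of [3].

**PROPOSITION 1.** If $K$ is not reflexive, there are $f,g\in E^*$ such that $f>0$ on $K\setminus\{0\}$ and $g/f$ is unbounded above there.

**PROOF.** Since $K$ is closed and pointed, at each point of $K\setminus\{0\}$ some element of $K^*$ is positive. By separability countably many elements suffice, and a weighted sum of them is a functional $f_0$ positive on $K\setminus\{0\}$. Let $D=\{x\in K\mid f_0(x)=1\}$.

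If $D$ is unbounded, take $f=f_0$ and obtain $g$ from the uniform boundedness principle. Suppose $D$ is bounded. It is not weakly compact, because $B_1\subseteq[0,\|f_0\|]D$. Hence some $f_1\in E^*$ does not attain its infimum $c$ on $D$. Take $f=f_1-cf_0$ and $g=f_0$. ∎

We now fix some combinatorial notation. Let $N=\{1,2,\dots\}$. A **node** is a finite, possibly empty, sequence $\sigma$ in $N$. We write $|\sigma|$ for its length, $\sigma|i$ for its initial segment of length $i$, and $\sigma m$ for $\sigma$ followed by $m$. Let $F_n$ be the finite set of nodes of length $<n$ with all entries $\le n$.

A set $C\subseteq N^N$ is **dominated** if there is $z:N\to N$ such that each $\alpha\in C$ satisfies $\alpha_n\le z(n)$ for all large $n$. By diagonalization, every $\sigma$-compact set is dominated.

A **predictor** is a function $h$ from the nodes to $N\cup\{0\}$. Its **mistakes** on $\sigma$ are the indices $0\le i<|\sigma|$ with $h(\sigma|i)\ne\sigma_{i+1}$. Let $\Delta(h,q)$ be the set of nodes on which $h$ makes at most $q$ mistakes. This set is closed under initial segments. The terminology comes from Littlestone's mistake-bound model [13].

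**PROPOSITION 2.** Let $q\in N$, let $h_k$ be predictors, and let $G_k\subseteq\Delta(h_k,q)$ be finite sets. There is a predictor $h$ such that $G_k\subseteq\Delta(h,2q+1)$ for infinitely many $k$.

**PROOF.** We may suppose each $G_k$ closed under initial segments. Pass to a subsequence such that, for each $\sigma$, $h_k(\sigma)$ is eventually constant or tends to infinity. Let $h'(\sigma)$ be the constant in the first case and $0$ in the second. On a fixed node, $h_k$ and $h'$ make the same mistakes for large $k$.

Hence each node belongs to only finitely many of the finite sets $W_k=G_k\setminus\Delta(h',q)$. After passing to another subsequence, these sets are pairwise disjoint. Put $h=h_k$ on $W_k$, and $h=h'$ elsewhere.

Let $\sigma\in G_k$. At those initial segments of $\sigma$ which lie in $\Delta(h',q)$, the predictor $h$ agrees with $h'$ and makes at most $q+1$ mistakes. At the others it agrees with $h_k$ and makes at most $q$. ∎

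## 3. PRINCIPAL RESULTS.

We first characterize properties (B) and (A). Neither turns out to depend on the sequence $(K_n)$.

**THEOREM 1.** A pointed Galerkin cone has property (B) if and only if it is reflexive.

**PROOF.** Let $K$ be reflexive, and let $S,T$ satisfy the assumptions of (B). By [7, Theorem 5], which is the locally compact case, $ICP(T,S,K_n)$ has a solution $x_n\in B_r$ for $n\ge n_0$. Thus $\langle v-S(x_n),T(x_n)\rangle\ge0$ for $v\in K_n$. A subsequence converges weakly to some $x_*\in B_r$. Strong continuity and density give $\langle v-S(x_*),T(x_*)\rangle\ge0$ for all $v\in K$, so $x_*$ is a solution.

Now suppose that $K$ is not reflexive. Choose $f_1\in E^*$ of norm one which does not attain its supremum on $B_1$. Let $u_j$ maximize $f_1$ on $K_j\cap B_1$, so that $f_1(u_j)$ tends to that supremum. Choose $f_2,f_3,\dots$ of norm one with $\|x\|=\sup_i f_i(x)$ on the span of $K$.

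The operator $J:E\to\ell_2$, $Jx=(2^{-i}f_i(x))_i$, is compact, and $d(x,y)=\|Jx-Jy\|$ is a metric on $K$. Any mapping continuous from $d$ to a norm is strongly continuous. The set $B_1$ is $d$-closed.

By local compactness, $\|Jx\|/\|x\|$ is bounded away from zero on $K_j\setminus\{0\}$, so $d$-bounded subsets of $K_j$ are relatively norm compact. Consequently $Z_j=\{x\in K_j\mid\|x\|\ge2\}$ is $d$-closed. For the same reason, the $d$-nearest point mapping $Q_j:K\to K_j$ is well defined and continuous from $d$ to the norm. Moreover $d(Q_j(x),x)\to0$ for each $x\in K$.

We first build a mapping without fixed points (compare [5]). The $d$-open sets

$$U_1=K\setminus B_1,\qquad U_j=\{x\in K\mid f_1(x)<f_1(u_j)\}\setminus Z_{j-1}\quad(j\ge2)$$

cover $K$. Take a locally finite partition of unity $(\lambda_j)$ on $(K,d)$ subordinate to them, and put $v(x)=\sum_j\lambda_j(x)u_j\in B_1$. On $B_1$ we have $f_1(v(x))>f_1(x)$, so $v$ has no fixed point. Also $v(Z_n)\subseteq K_n$. Define

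$$T(x)=J^*J(x-v(x)),\qquad\delta(x)=\langle x-v(x),T(x)\rangle=d(x,v(x))^2>0.$$

Let $V_j$ be the set of $x$ such that $|\langle Q_j(x)-x,T(x)\rangle|<\delta(x)$ and all $\lambda_i$ with $i>j$ vanish on a common $d$-neighbourhood of $x$. These sets form a $d$-open cover of $K$. Take a subordinate locally finite partition of unity $(\nu_j)$, and put

$$Q=\sum_j\nu_jQ_j,\qquad\eta(x)=\langle Q(x)-x,T(x)\rangle,\qquad S=\frac{\delta Q+\eta^+v}{\delta+\eta^+}.$$

Then $S:K\to K$ and $T$ are strongly continuous. Since $|\eta|<\delta$, we have on all of $K$

$$(1):\quad\langle S(x)-x,T(x)\rangle=\min(\eta(x),0)\le0,\qquad\langle S(x)-v(x),T(x)\rangle>0.$$

Let $x\in K_n$. Then $Q_j(x)=x$ for $j\ge n$, so $Q(x)\in K_n$. If $\eta(x)>0$, then $\nu_j(x)>0$ for some $j<n$, and hence $v(x)\in K_j$. Therefore $S(x)\in K_n$.

All the assumptions of (B) hold with $r=2$ and $v_x=v(x)$. The last inequality in (1) shows that there is no solution. ∎

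**THEOREM 2.** A pointed Galerkin cone has property (A) if and only if it is reflexive or has no bump.

**PROOF.** Let $S,T$ satisfy the assumptions of (A), and put $w=S(u_0)$. Every point of $K$ is a limit of points of $\bigcup K_n$ having the same norm. Hence $S(B_r)\subseteq K$ and

$$(2):\quad\psi(x):=\langle x-w,T(x)\rangle\ge0\quad\text{for }x\in K,\ \|x\|=r.$$

It suffices to find $x_*\in B_r$ such that

$$(3):\quad\langle v-x_*,T(x_*)\rangle\ge0\quad\text{for all }v\in K.$$

Indeed, (3) gives $T(x_*)\in K^*$ and $0\le\langle S(x_*),T(x_*)\rangle\le\langle x_*,T(x_*)\rangle=0$. We distinguish three cases.

I) *$K$ is reflexive.* Then $B_r$ is weakly compact and weakly metrizable, so $x\mapsto\langle v-x,T(x)\rangle$ is weakly continuous on it. The mapping $x\mapsto\{v\in B_r\mid\langle v-x,T(x)\rangle<0\}$ has convex values, weakly open preimages and no fixed point. By the Fan–Browder theorem [7, Theorem 1], its value at some $x_*\in B_r$ is empty.

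Thus $x_*$ minimizes the functional $T(x_*)$ on $B_r$. If $\|x_*\|=r$, then $w$ is also a minimizer, by (2). In either case the minimum is attained at a point of norm less than $r$, so it is the minimum on $K$. This is (3).

II) *$K$ has no bump.* Put $\theta=\max(-\psi,0)$ on $B_r$ and $\theta=0$ elsewhere. We claim that $\theta$ is strongly continuous. Since $\psi$ is strongly continuous and $B_r$ is weakly closed, we need only show that $\theta(x)=0$ when $x_k\to x$ weakly and $\|x_k\|>r$.

If $\|x\|\ge r$, this follows from (2) and the definition. Otherwise the segment $[x,x_k]$ contains a point of norm $r$. These points converge weakly to $x$, and (2) gives $\psi(x)\ge0$.

As there is no bump, $\theta=0$, that is, $\psi\ge0$ on $B_r$. Evaluate $\psi$ at $w+\lambda(v-w)$, divide by $\lambda$, and let $\lambda\downarrow0$, as in Minty's lemma. We obtain (3) with $x_*=w$.

III) *$K$ is not reflexive and has a bump $\varphi_0$.* We construct a counterexample. Choose $b\in K$ with $\varphi_0(b)\neq0$ and put $\varphi(x)=\min(1,|\varphi_0(b+x)/\varphi_0(b)|)$. Then $\varphi(0)=1$, and there is $r>0$ such that $\varphi(x)=0$ for $\|x\|\ge r$.

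Take $f,g$ from Proposition 1. Let $M_n$ be the maximum of $g$ on the compact set $\{x\in K_n\mid f(x)=1\}$. Then $M_n\uparrow\infty$. After adding a multiple of $f$ to $g$, we have $M_1\ge4$.

Choose maximizers $u_n$, with $u_{n+1}=u_n$ when $M_{n+1}=M_n$. Define $\gamma:\mathbb R\to K$ to be $u_1$ on $(-\infty,M_1]$, to be $u_n$ at $M_n$, and to be affine in between. Then $f(\gamma(s))=1$, $g(\gamma(s))\ge s$, and $\gamma(s)\in K_n$ for $s\le M_n$.

On $K\setminus\{0\}$ consider the functions $c=\max(f,\varphi g-f)$ and $s=g/\max(f,\varphi g/2)$. Put

$$T(x)=f-\varphi(x)g,\qquad S(x)=c(x)\gamma(s(x))\ \ (x\neq0),\qquad S(0)=0.$$

Both mappings are strongly continuous. For $S$ at the origin, note that $\varphi(x)\ge1/2$ implies $s(x)\le4$, so that $S(x)=c(x)u_1$. Since $s\le g/f$, we have $S(K_n)\subseteq K_n$. Considering separately $\varphi g\le2f$ and $\varphi g>2f$, we find

$$\langle S(x),T(x)\rangle\le c(x)\bigl(1-\varphi(x)s(x)\bigr)=f(x)-\varphi(x)g(x)=\langle x,T(x)\rangle.$$

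Assumption 2°) holds with $u_0=0$, because $T(x)=f$ for $\|x\|\ge r$.

If $\varphi(x)>0$, then $T(x)\notin K^*$. If $\varphi(x)=0$, then $x\ne0$ and $\langle S(x),T(x)\rangle=f(x)>0$. So there is no solution. ∎

**COROLLARY 1.** A pointed Galerkin cone containing a weakly null sequence of unit vectors has property (A). If $E$ contains no isomorphic copy of $\ell_1$, these are the only nonreflexive pointed Galerkin cones in $E$ with property (A).

**PROOF.** Let $(u_k)$ be such a sequence, and let $\varphi$ be strongly continuous with bounded support. For $x\in K$ and large $\lambda$ we have $\varphi(x)=\lim_k\varphi(x+\lambda u_k)=0$. So there is no bump.

In a separable space not containing $\ell_1$, every bounded set is weakly sequentially dense in its weak closure [15]. Apply this in the closed span of $K$. If there is no such sequence, $0$ is not in the weak closure of the unit vectors of $K$. Then there are $f_1,\dots,f_j\in E^*$ with $\max_i|f_i(x)|\ge\|x\|$ on $K$, and $(1-\max_i|f_i|)^+$ is a bump. ∎

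**REMARK.** The positive cones of $c_0$ and $C[0,1]$ therefore have (A) but not (B). Those of $\ell_1$ and $L_1[0,1]$ have neither, since $(1-\|x\|)^+$ is a bump on them.

We turn to the main construction. A **tree** is a set $R$ of pairs of nodes of equal length, closed under simultaneous restriction. Put

$$C_R=\{\alpha\in N^N\mid\text{no }\beta\in N^N\text{ satisfies }(\alpha|n,\beta|n)\in R\text{ for all }n\}.$$

The sets $C_R$ are exactly the coanalytic subsets of $N^N$.

A chain $\tau_1\subsetneq\dots\subsetneq\tau_k$ of nonempty nodes is **admissible** if $k=1$, or if there is $\pi\in N^k$ with $(\tau_k|k,\pi)\in R$ and $\pi_i\le|\tau_i|$ for all $i$. Initial parts of admissible chains are admissible. Let $\mathcal A$ be the family of admissible chains.

Consider triples $x=(t,\xi,\mu)$, where $t\in\mathbb R$, $\xi$ is a real family indexed by the nodes, and $\mu$ is a real family indexed by the nonempty nodes. With the convention $\mu_{\sigma0}=0$, put

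$$p_0(x)=\sup_{A\in\mathcal A}\sum_{\tau\in A}|\mu_\tau|,\qquad p_q(x)=\sup_h\sum_{\sigma\in\Delta(h,q)}|\xi_\sigma-\mu_{\sigma h(\sigma)}|\quad(q\ge1),$$

$$\|x\|=|t|+p_0(x)+\sum_{q\ge1}2^{-q}p_q(x).$$

A predictor which follows $\sigma$ and then takes the value $0$ shows that $|\xi_\sigma|\le p_q(x)$. So every coordinate is bounded by the norm. The norm is also lower semicontinuous for coordinatewise convergence. Hence the triples of finite norm form a Banach space $E_R$.

Writing $e_\sigma$ for the unit coordinate vectors, let

$$a=(1,0,0),\qquad v_\sigma=(0,e_\sigma,0),\qquad y_{\sigma m}=(0,e_\sigma,e_{\sigma m}).$$

Let $K_n$ be the polyhedral cone generated by $a$ and the vectors $v_\sigma$ and $a+y_\tau$, where $\sigma,\tau\in F_n$ and $\tau$ is nonempty. Let $K_R$ be the closure of $\bigcup K_n$. On $K_R$ we have

$$(4):\quad\mu\ge0,\qquad\sum_\tau\mu_\tau\le t,\qquad\sum_m\mu_{\sigma m}\le\xi_\sigma.$$

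In particular, $K_R$ is a pointed Galerkin cone. It is not reflexive. Indeed, the unit vectors $v_{(m)}$ tend to $0$ coordinatewise, while the functional $\sum_m\xi_{(m)}$ is bounded by $p_1$ and equals $1$ on each of them.

The next proposition shows that the vectors $y_\tau$ can approach both $v_\sigma$ and $0$. A bump must reconcile these two kinds of limits, and we shall see that this is possible exactly when $C_R$ is dominated.

**PROPOSITION 3.** In $E_R$:

- 1°) $y_{\sigma m}\to v_\sigma$ weakly as $m\to\infty$, for every node $\sigma$;
- 2°) $y_{\alpha|n}\to0$ weakly as $n\to\infty$, for every $\alpha\in C_R$.

**PROOF.** A sequence is weakly null if each subsequence has convex combinations of arbitrarily small norm. For convex coefficients $c_m$ we have $\|\sum_mc_m(y_{\sigma m}-v_\sigma)\|\le2\max_m c_m$. This gives 1°).

Let $y=\sum_nc_ny_{\alpha|n}$ be a convex combination. The only nonzero terms in a sum defining $p_q(y)$ occur at initial segments of $\alpha$ where $h$ predicts the next entry wrongly. At most $q+1$ such nodes lie in $\Delta(h,q)$. Hence $p_q(y)\le(q+1)\max_n c_n\le(q+1)p_0(y)$, and $\|y\|\le4p_0(y)$.

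Let $\overline{\mathcal A}$ be the closure of $\mathcal A$ in the compact product space of all sets of nodes. Its members are chains. Suppose that one of them contains infinitely many $\alpha|n$. It is then a chain $\tau_1\subsetneq\tau_2\subsetneq\cdots$ of initial segments of $\alpha$, and each of its finite initial parts is admissible. So for every $k\ge2$ there is $\pi\in N^k$ with $(\alpha|k,\pi)\in R$ and $\pi_i\le|\tau_i|$. König's lemma now contradicts $\alpha\in C_R$.

Thus the continuous functions $A\mapsto1_A(\alpha|n)$ tend to $0$ pointwise on $\overline{\mathcal A}$. Being uniformly bounded, they tend to $0$ weakly in $C(\overline{\mathcal A})$. By Mazur's theorem, every subsequence of $(y_{\alpha|n})$ has convex combinations $y$ with $p_0(y)$ arbitrarily small. ∎

**THEOREM 3.** The cone $K_R$ has property (A) if and only if $C_R$ is not dominated.

**PROOF.** By Theorem 2, we must show that $K_R$ has a bump exactly when $C_R$ is dominated.

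I) *Suppose that $C_R$ is not dominated.* Let $\varphi$ be strongly continuous on $K_R$, with $\varphi(b)\ne0$. Choose $\varepsilon>0$ such that $\varphi(b+\varepsilon a)\ne0$. We claim that for every $x\in K_R$ and $\eta>0$ there is a node $\sigma$ with

$$(5):\quad|\varphi(x+\varepsilon a+\varepsilon v_\sigma)-\varphi(x+\varepsilon a)|<\eta.$$

By Proposition 3, for each $\sigma$ there is $m(\sigma)$ such that

$$|\varphi(x+\varepsilon a+\varepsilon y_{\sigma m})-\varphi(x+\varepsilon a+\varepsilon v_\sigma)|<\eta/2\quad\text{for }m>m(\sigma).$$

The set of $\alpha$ with $\alpha_{n+1}\le m(\alpha|n)$ for all large $n$ is a countable union of sets of branches of finitely branching trees. It is therefore $\sigma$-compact, and hence dominated. So some $\alpha\in C_R$ has $\alpha_{n+1}>m(\alpha|n)$ for infinitely many $n$. For a sufficiently large such $n$, Proposition 3 also gives

$$|\varphi(x+\varepsilon a+\varepsilon y_{\alpha|(n+1)})-\varphi(x+\varepsilon a)|<\eta/2.$$

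This proves (5) with $\sigma=\alpha|n$.

Apply (5) repeatedly, starting at $x=b$, with errors whose sum is less than $|\varphi(b+\varepsilon a)|$. We obtain nodes $\sigma_i$ such that

$$\varphi\Bigl(b+\varepsilon a+\varepsilon\sum_{i\le k}v_{\sigma_i}\Bigr)\ne0\quad\text{for all }k.$$

By Proposition 2, applied to the singletons $\{\sigma_i\}$ with $q=1$, one set $\Delta(h,3)$ contains $\sigma_i$ for infinitely many $i$. Hence $p_3(\sum_{i\le k}v_{\sigma_i})\to\infty$, and $\varphi$ is not a bump.

II) *Suppose that $C_R$ is dominated by $z$.* We may take $z$ increasing, with $z(n)\ge n$. On $K_R$ define

$$D_{n,\sigma}(x)=\xi_\sigma-\sum_{m\le z(n)}\mu_{\sigma m},\qquad\psi_{q,n}=\max_h\sum_{\sigma\in F_n\cap\Delta(h,q)}D_{n,\sigma},\qquad\psi_q=\sup_n\psi_{q,n}.$$

By (4), $D_{n,\sigma}$ is nonnegative and decreases with $n$. Also by (4), both $\psi_q(x)$ and $p_q(x)$ lie between $\Lambda-t$ and $\Lambda$, where $\Lambda=\sup_h\sum_{\sigma\in\Delta(h,q)}\xi_\sigma$. So $|\psi_q-p_q|\le t$. Since $p_0\le t$, we get

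$$\Psi(x):=3t+\sum_{q\ge1}2^{-q}\psi_q(x)\ge\|x\|,\qquad\Psi(0)=0.$$

It suffices to prove that $\Psi$ is strongly continuous, for then $(1-\Psi)^+$ is a bump.

Let $x^k=(t^k,\xi^k,\mu^k)\to x$ weakly in $K_R$. Call a sequence of finite sets of nodes *escaping* if each node belongs to only finitely many of them. For fixed $h$ and $s$, the mapping $(t,\xi,\mu)\mapsto(\xi_\sigma-\mu_{\sigma h(\sigma)})_{\sigma\in\Delta(h,s)}$ is a bounded operator into $\ell_1$. Schur's theorem therefore gives

$$(6):\quad\sum_{\sigma\in G_k}\bigl(\xi^k_\sigma-\mu^k_{\sigma h(\sigma)}\bigr)\to0\quad\text{for every escaping sequence }G_k\subseteq\Delta(h,s).$$

The rest of the proof has three steps.

a) *If $q$ is fixed and the sets $G_k\subseteq F_{n_k}\cap\Delta(h_k,q)$ are escaping, then $\sum_{\sigma\in G_k}D_{n_k,\sigma}(x^k)\to0$.*

Suppose that these sums are at least $3c>0$ along a subsequence. By Proposition 2 we may assume that $G_k\subseteq\Delta(h,s)$ for a single $h$, with $s=2q+1$. Put $H_k=\{\sigma\in G_k\mid h(\sigma)>z(n_k)\}$. On $G_k\setminus H_k$ we have $D_{n_k,\sigma}(x^k)\le\xi^k_\sigma-\mu^k_{\sigma h(\sigma)}$, and on $H_k$ we have $D_{n_k,\sigma}(x^k)\le\xi^k_\sigma$. Hence (6) gives, for large $k$,

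$$(7):\quad\sum_{\sigma\in H_k}\mu^k_{\sigma h(\sigma)}\ge2c.$$

The edges $\sigma\to\sigma h(\sigma)$, for $h(\sigma)\ne0$, partition the nodes into finite or infinite paths, which we call *threads*. Each $H_k$ meets a thread at most once. Indeed, the nodes following $\sigma\in H_k$ on its thread have an entry greater than $n_k$, so they are outside $F_{n_k}$.

We claim that the contribution of any fixed thread to (7) tends to $0$. Otherwise, for infinitely many $k$ the thread contains a node $\sigma_k\in H_k$ such that $\mu^k_{\tau_k}$ is bounded away from $0$, where $\tau_k=\sigma_kh(\sigma_k)$. Since the sets escape, $|\tau_k|\to\infty$. So the thread consists of all sufficiently long initial segments of some $\alpha\in N^N$, and

$$\alpha_{|\tau_k|}=h(\sigma_k)>z(n_k)\ge z(|\tau_k|).$$

Since $z$ dominates $C_R$, it follows that $\alpha\notin C_R$.

Choose $\beta$ with $(\alpha|n,\beta|n)\in R$ for all $n$. Then choose $k_1<k_2<\cdots$ so that the lengths $|\tau_{k_i}|$ increase strictly and $|\tau_{k_i}|\ge\beta_i$. Every finite initial part of the chain $(\tau_{k_i})$ is admissible, so $(t,\xi,\mu)\mapsto(\mu_{\tau_{k_i}})_i$ is a bounded operator into $\ell_1$. Schur's theorem gives $\mu^{k_i}_{\tau_{k_i}}\to0$. This contradiction proves the claim.

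Now select a subsequence inductively, each time deleting from $H_k$ the nodes on the finitely many threads already used. By the claim and (7), we obtain sets $H'_k\subseteq H_k$ whose union $H'$ meets each thread at most once, and

$$(8):\quad\sum_{\sigma\in H'_k}\xi^k_\sigma\ge\sum_{\sigma\in H'_k}\mu^k_{\sigma h(\sigma)}\ge c.$$

Put $h'=0$ on $H'$ and $h'=h$ elsewhere. The initial segments of a node of $\Delta(h,s)$ lie on at most $s+1$ threads. Hence $\Delta(h,s)\subseteq\Delta(h',2s+1)$. Applying (6) to $h'$ and $H'_k$, we contradict (8). This proves a).

b) *For each $q$, $\psi_q(x^k)\to\psi_q(x)$.*

Each $\psi_{q,n}$ is a maximum of finitely many continuous linear functionals. So it is weakly continuous, and $\liminf_k\psi_q(x^k)\ge\psi_q(x)$.

Suppose that $\psi_q(x^k)>\psi_q(x)+2c$ along a subsequence, where $c>0$. Choose $n_k$ and $h_k$ with

$$(9):\quad\sum_{\sigma\in F_{n_k}\cap\Delta(h_k,q)}D_{n_k,\sigma}(x^k)>\psi_q(x)+2c.$$

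Choose $j_k\to\infty$ so slowly that $\max_{n\le j_k}\psi_{q,n}(x^k)\le\psi_q(x)+c$ for large $k$. Then $n_k>j_k$. Since $D_{n_k,\sigma}\le D_{j_k,\sigma}$, the nodes in $F_{j_k}$ contribute at most $\psi_q(x)+c$ to (9). The remaining nodes form an escaping sequence of sets and contribute more than $c$, contrary to a).

c) *The series $\sum_q2^{-q}\psi_q(x^k)$ converges uniformly in $k$.*

Since $(t^k)$ is bounded, we may replace $\psi_q$ by $p_q$. If the convergence is not uniform, there are $c>0$, successive finite intervals $I_j\subset N$ and indices $k_j$ with $\sum_{q\in I_j}2^{-q}p_q(x^{k_j})>c$. For $q\in I_j$, choose a linear functional $f_q$ with $|f_q|\le p_q$ and $f_q(x^{k_j})=p_q(x^{k_j})$. For the other $q$, put $f_q=0$.

Then $(2^{-q}f_q)_q$ is a bounded operator into $\ell_1$, and the images of the $x^k$ do not have uniformly small tails. This contradicts Schur's theorem.

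From b), c) and $t^k\to t$ we conclude that $\Psi(x^k)\to\Psi(x)$. ∎

For the last results, $L$ denotes Gödel's constructible universe. We use the following classical theorems of ZFC (see [9, Chapters 13, 16 and 25] and [14, Chapter 4]). The formulas in i)–iii) have no parameters.

- i) The statement "$\alpha\in L$", for $\alpha\in N^N$, is $\Sigma^1_2$. There are at most $\aleph_1$ such $\alpha$.
- ii) Every $\Pi^1_1$ relation contains a single-valued $\Pi^1_1$ relation with the same domain (Novikov, Kondô, Addison).
- iii) Every $\Pi^1_1$ subset of $N^N$ is $C_R$ for a computable tree $R$. The constructions in ii) and iii) are effective in the defining formula.
- iv) $\Sigma^1_2$ statements with constructible parameters hold in $L$ if and only if they hold in the universe (Shoenfield).
- v) Under Martin's axiom and $2^{\aleph_0}>\aleph_1$ (MA + ¬CH), every subset of $N^N$ of cardinality at most $\aleph_1$ is dominated.

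If ZFC is consistent, so are ZFC + $V=L$ and ZFC + MA + ¬CH [9].

**THEOREM 4.** There is a computable tree $R_*$ for which ZFC proves the equivalence of the following assertions:

- 1°) $K_{R_*}$ has property (A);
- 2°) $L\cap N^N$ is not dominated.

Thus $K_{R_*}$ has property (A) under $V=L$, and does not have it under MA + ¬CH. If ZFC is consistent, it neither proves nor refutes 1°).

**PROOF.** By i) and ii), there is a $\Pi^1_1$ formula $P(\alpha,\beta)$ such that $\alpha\in L$ exactly when some $\beta$ satisfies $P(\alpha,\beta)$, and this $\beta$ is unique. By iii), there is a computable tree $R_*$ with

$$C_{R_*}=\{(\alpha_1,\beta_1,\alpha_2,\beta_2,\dots)\mid P(\alpha,\beta)\}.$$

If $C_{R_*}$ is dominated by $z$, then $L\cap N^N$ is dominated by $n\mapsto z(2n-1)$.

Conversely, suppose that $P(\alpha,\beta)$ holds. Then $\alpha\in L$, and iv) gives $\beta'\in L$ with $P(\alpha,\beta')$. By uniqueness $\beta=\beta'$. Hence $C_{R_*}\subseteq L$, so $C_{R_*}$ is dominated whenever $L\cap N^N$ is.

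Theorem 3 now gives the equivalence. Under $V=L$ we have $L\cap N^N=N^N$, which is not dominated. Under MA + ¬CH this set is dominated, by i) and v). ∎

**REMARK.** The closed span of $K_{R_*}$ is separable, so it embeds isometrically in $C[0,1]$. By Theorem 2, the embedding does not affect property (A). The cone of Theorem 4 may therefore be taken in $C[0,1]$.

**COROLLARY 2.**

- 1°) The set of trees $R$ for which $K_R$ has property (A) is $\mathbf\Sigma^1_2$-hard. In particular, it is neither analytic nor coanalytic.
- 2°) If ZFC is consistent, there is no $\Sigma^1_3$ formula $\Theta(R)$, without other parameters, such that ZFC proves that $K_R$ has property (A) exactly when $\Theta(R)$ holds.

**PROOF.** 1°) Let $X\subseteq N^N$ be the projection of a coanalytic set $P\subseteq N^N\times N^N$. The set $P'=\{(\zeta,\alpha)\mid(\zeta,(\alpha_1,\alpha_3,\dots))\in P\}$ is coanalytic. Its section at $\zeta$ is empty if $\zeta\notin X$. If $\zeta\in X$, the section is not dominated, because the even entries of $\alpha$ are free.

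A tree representation of $P'$ gives a continuous mapping $\zeta\mapsto R(\zeta)$ such that this section is $C_{R(\zeta)}$. By Theorem 3, $\zeta\in X$ exactly when $K_{R(\zeta)}$ has property (A).

2°) Suppose that $\Theta$ exists, and work in ZFC + MA + ¬CH. By Theorem 4, $\Theta(R_*)$ holds in $L$. A witness in $L$ for its first existential quantifier remains a witness in the universe, by iv). So $K_{R_*}$ has property (A), contrary to Theorem 4. ∎

**REMARK.** The absence of a bump says that, for every nonzero continuous $\varphi$ with bounded support, there are $x_k$ and $x$ such that $\varphi(x_k)\not\to\varphi(x)$ although every continuous linear functional converges along $x_k$ to its value at $x$. The criterion of Theorem 2 thus has the quantifier form $\forall\exists\forall$ over objects coded by real numbers. By Corollary 2, if ZFC is consistent, no provably equivalent criterion has the form $\exists\forall\exists$ or uses fewer alternations.
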